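# Penalized sparse PCA: Sharp lower bounds over all fixed penalties for the first loadings vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse principal component analysis is often carried out by maximizing the sample variance of one component minus a penalty. Janková and van de Geer obtain root-$n$ inference for a loading by de-biasing such an estimator. We ask whether a better penalty could replace the de-biasing step. The penalty may be any function that does not depend on the data, with no convexity, separability or continuity required.

We work in a Gaussian submodel of theirs with sparsity $s\ge3$, in which the two largest eigenvalues differ by at least $g\le1/8$ and are well separated from the rest. Suppose that $p\ge n$ and that $\psi=1/(g\sqrt n)+\sqrt{s\log p/(ng)}$ decays polynomially in $n$. Then every penalized estimator has worst-case $\ell_2$-error of order at least $\psi$. If it is uniformly consistent at a polynomial rate, the same bound holds for any single prescribed loading. Exhaustive search attains both bounds.

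Other estimators do better. When $s\log p\le\sqrt n$, the best penalty loses a factor $\sqrt{s\log p}$ for a loading at a fixed gap, and a factor $(s\log p)^{1/4}$ in $\ell_2$-norm at a suitable vanishing gap.

## 1 Introduction

### 1.1 Background and problem

We observe an $n\times p$ matrix $X$ with independent $\mathcal N(0,\Sigma_0)$ rows and put $\hat\Sigma=X^TX/n$. Let $\Lambda_1\ge\dots\ge\Lambda_p$ be the eigenvalues of $\Sigma_0$, with orthonormal eigenvectors $u_1,\dots,u_p$. The target is the first loadings vector $\beta_0=\Lambda_1^{1/2}u_1$, which has at most $s$ non-zero entries.

Janková and van de Geer [2018] start from a localized version of the estimator
$$
\hat\beta\in\operatorname*{argmin}_\beta\ \tfrac14\|\hat\Sigma-\beta\beta^T\|_F^2+\operatorname{pen}(\beta),\tag{1}
$$
with a Lasso penalty. Their bound on its squared $\ell_2$-error has order $s\log p/(ng^2)$, where $g$ is the eigenvalue gap. They then correct $\hat\beta$ using an estimate of the inverse Hessian
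$$
\Theta_0=(\Lambda_1I-\Sigma_0+2\beta_0\beta_0^T)^{-1}.
$$
For a fixed gap, each corrected entry is asymptotically normal at rate $n^{-1/2}$, provided that $\beta_0$ and the columns of $\Theta_0$ have sparsity $o(\sqrt n/\log p)$.

One might attribute the need for this correction to the Lasso. Concave penalties shrink less, and an $\ell_0$-constraint does not shrink at all. A penalty could also be designed for the one coordinate of interest. We determine how far the accuracy of (1) can be improved when the penalty is chosen freely.

### 1.2 Outline of methodology, results and contributions

In our model $\Sigma_0$ equals the identity outside an $s\times s$ block. Its two largest eigenvalues differ by at least $g$ and lie at a constant distance from the others. Put
$$
\kappa=\sqrt{\frac{s\log p}{ng}},\qquad \psi=\frac1{g\sqrt n}+\kappa .
$$
For $p\ge n$, $s\ge3$, $g\le1/8$ and polynomially small $\psi$, we obtain the following worst-case errors.

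| | whole vector, $\ell_2$-norm | one prescribed loading |
|---|---|---|
| best fixed penalty (exact order) | $\frac1{g\sqrt n}+\kappa$ | $\frac1{g\sqrt n}+\kappa$ |
| Algorithm 1 (upper bound) | $\frac1{g\sqrt n}+\kappa^2+\sqrt g\,\kappa$ | $\frac1{g\sqrt n}+\kappa^2$ |

The upper right entry refers to penalized estimators that are uniformly $\ell_2$-consistent at some polynomial rate.

Our main result, Theorem 1, is the lower bound in the first row. For a penalized estimator, one loading is as hard as the entire vector. The theorem applies to every fixed rule that scores a candidate by a strictly increasing function of its sample variance, where the function may vary arbitrarily with the candidate. It also has a version for $p<n$. For $p\ge n^3$ it allows any convex measure of spread in place of the variance, and only requires the estimator to lie in a fixed neighbourhood of $\beta_0$.

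The second row shows that the distributions in our construction can be told apart, so a reduction to testing cannot give this bound. We instead couple three data matrices so that each candidate's vector of scores in one of them lies on the line through its scores in the other two. Convexity then forces an inequality on any accurate maximizer, whatever the penalty. We show that this inequality fails with constant probability.

### 1.3 Related literature

Vu and Lei [2012] show that exhaustive search is minimax in $\ell_2$-norm when nothing is assumed about the third eigenvalue. The bounds of Ma [2013] for spiked models separate a parametric gap term from a sparsity term. Small gaps without sparsity are studied by Wahl [2019] and Li et al. [2021]. Gu et al. [2014] and Agterberg and Sulam [2022] obtain oracle and entrywise guarantees in settings where the support can be recovered. Our hard instances have loadings too small for those guarantees.

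The closest lower bounds for families of estimators concern linear regression. Zhang et al. [2017] construct bad local minima for coordinate-separable penalties. Bellec [2018] and Celentano and Montanari [2022] treat convex penalties. Leeb and Pötscher [2008] show that estimators which consistently identify zero coefficients have unbounded maximal scaled risk. We know of no earlier result for sparse PCA that separates all fixed penalties from unrestricted estimators.

Several of our ingredients are familiar:

- The source of the bias is the omitted-variable effect described by Belloni et al. [2014].
- Random sparse vectors with undetectable entries are used by Ren et al. [2015] and Cai and Guo [2017]. There they give bounds of order $s\log p/n$ for all estimators. At a fixed gap, our bound is the square root of this quantity.
- Lemma 1 is in the spirit of monotone comparative statics [Milgrom and Shannon, 1994].
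- The upper bounds use standard perturbation arguments and serve to calibrate Theorem 1.

### 1.4 Organization of the paper

Section 2 introduces the model, the class of criteria and the hard instances. Section 3 describes two benchmark estimators and states the main results. Section 4 discusses their scope, and Section 5 contains the proofs.

### 1.5 Notation

We write $e_j$ for the $j$-th unit vector, $\beta_j^0$ for the $j$-th entry of $\beta_0$, $\|A\|$ for the operator norm and $\Phi$ for the standard normal distribution function. Let
$$
d(\beta,\beta')=\min_\pm\|\beta\pm\beta'\|_2,\qquad \|A\|_{(2s)}=\max_{|T|\le2s}\|A_{TT}\|,\qquad W=\hat\Sigma-\Sigma_0 .
$$
When $\beta_0$ is compared with an estimator $\hat\beta$, its sign is chosen so that $\hat\beta^T\beta_0\ge0$. The parameters $p,s,g$ may depend on $n$, and $x\sim x'$ means $x/x'\to1$. Bounds in $\mathcal O_P$ notation are uniform over the model.

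## 2 Preliminaries

### 2.1 Model and criteria

Let $\mathcal S(s,g)$ be the set of covariance matrices $\Sigma_0$ such that $\Sigma_0-I$ vanishes outside $S\times S$ for some set $S$ with $|S|\le s$, and
$$
\Lambda_1\le5,\qquad \Lambda_1-\Lambda_2\ge g,\qquad \Lambda_2\ge3,\qquad \Lambda_3\le2,\qquad \Lambda_p\ge\tfrac12 .
$$
The vectors $u_1,u_2$ are supported on $S$, and every column of $\Theta_0$ has at most $s$ non-zero entries. For fixed $g$ and $s=o(\sqrt n/\log p)$, this is therefore a submodel of that of Janková and van de Geer [2018].

**Condition 1.** We have $3\le s\le p$ and $0<g\le1/8$. As $n\to\infty$, $p\to\infty$ and $\psi\to0$.

**Definition 1.** An *index* is a convex function $\iota:\mathbb R^n\to\mathbb R$ whose unique minimizer is $0$. The *variance index* is $\iota(v)=\|v\|_2^2/n$. A *criterion* is a function
$$
\mathcal C_X(\beta)=F\big(\beta,\iota(X\beta)\big),\qquad\beta\in\mathcal D,
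$$
where $\mathcal D\subseteq\mathbb R^p$ is arbitrary and $F$ is real-valued and strictly increasing in its second argument. The objects $\mathcal D,F,\iota$ may depend on $n,p,s,g$ and on the coordinate of interest, but not on $X$.

A point $\hat\beta\in\mathcal D$ is an *$R$-local maximizer* if $\mathcal C_X(\hat\beta)\ge\mathcal C_X(\beta)$ for all $\beta\in\mathcal D$ with $d(\beta,\hat\beta)\le R$.

Estimators are measurable functions of $X$. We assume that the event that an estimator is an $R$-local maximizer is measurable, which is automatic for global maximizers.

**Example 1.** With the variance index, program (1) corresponds to
$$
F(\beta,x)=x/2-\|\beta\|_2^4/4-\operatorname{pen}(\beta).
$$
Constraints, such as those of Jolliffe et al. [2003] and Vu and Lei [2012], enter through $\mathcal D$. The square-root criterion of Journée et al. [2010] is covered, as are ratios of the sample variance to an arbitrary positive function of $\beta$. The index $\iota(v)=\|v\|_1$ gives robust variants.

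Localization is covered too. Suppose that $\mathcal D$ and the criterion are symmetric under $\beta\mapsto-\beta$. A maximizer over a ball of radius $\eta$ around an initial estimator is then an $R$-local maximizer whenever it lies within $\eta-R$ of the centre.

### 2.2 Comparison of three data matrices

For $Y_1,Y_2,D\in\mathbb R^n$ and $Z\in\mathbb R^{n\times(p-2)}$, define
$$
X(\theta)=(Y_1+\theta D,\ Y_2,\ Z),\qquad X^*=(Y_1,\ Y_2+D,\ Z).
$$
If $\beta_1\neq0$, then
$$
X^*\beta=X(\beta_2/\beta_1)\,\beta .\tag{2}
$$

**Lemma 1.** *Let $\theta_-<\theta_+$. Suppose that $\beta^-,\beta^+,\beta^*\in\mathcal D$ maximize $\mathcal C_{X(\theta_-)},\mathcal C_{X(\theta_+)},\mathcal C_{X^*}$, respectively, over the set $\{\beta^-,\beta^+,\beta^*\}$. If their first entries are non-zero and*
$$
\beta^-_2/\beta^-_1<\theta_-\le\beta_2^*/\beta_1^*\le\theta_+,
$$
*then $\iota(X(\theta_-)\beta^+)\le\iota(X(\theta_+)\beta^+)$.*

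### 2.3 The hard instances

Fix $\delta\in(0,1)$ and put
$$
\nu=\frac\delta{12},\qquad k=s-2,\qquad \mu=\nu\sqrt{\frac{k\log p}n},\qquad t=\frac{\mu}{64\sqrt g},\qquad \tau=\sqrt{4-8g}.
$$
Since $s/3\le k\le s$, we have $\nu\kappa/111\le t\le\nu\kappa/64$.

Choose $k$ disjoint blocks of $N=\lfloor(p-2)/k\rfloor\ge p/(2s)$ coordinates in $\mathbb R^{p-2}$. Let $a$ be a random unit vector with one entry $\pm k^{-1/2}$ in each block. The positions and signs are independent and uniform.

Independently of $a$, let $y,w,\xi\in\mathbb R^n$ and $Z^0\in\mathbb R^{n\times(p-2)}$ have independent standard normal entries. Set
$$
G=Z^0a,\qquad Z=Z^0+\mu\,ya^T,\qquad D=\sqrt g\,\Big(G+2\xi-\frac\mu6\,y\Big),
$$
$$
Y_1=2y-3tD,\qquad Y_2=\tau w .
$$
Our three data matrices are $X^*$, $X^-=X(t)$ and
$$
X^+=X(3t)=(2y,\ \tau w,\ Z).
$$
Given $a$, each of them has independent, identically distributed, centred Gaussian rows.

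**Lemma 2.** *Assume Condition 1. For large $n$ and every $a$, the three covariance matrices belong to $\mathcal S(s,g)$. Their loadings vectors, signed so that $\beta^0_1>0$, satisfy $\|\beta_0-2e_1\|_2\le\kappa/2$. Moreover, $\beta^0_2=0$ for $X^-$ and $X^+$, while $\beta^0_2\sim4t$ for $X^*$.*

In $X^*$ the first two variables are negatively correlated, yet their loadings have the same sign. The reversal is caused by their common correlation with the direction $a$. The next lemma limits what can be learned about this direction from $X^+$. Let $\Pi=I-yy^T/\|y\|_2^2$ and $q=2sp^{3\nu-1}$.

**Lemma 3.** *Assume Condition 1 and $q\to0$. There is an event $\Omega$, determined by $X^+$ and with probability tending to one, on which*
$$
\mathbb E\big[(h^T\Pi G)^2\mid X^+\big]\le\big(1.05+\sqrt{nq}\big)^2\,\|\Pi h\|_2^2\qquad\text{for all }h\in\mathbb R^n .
$$

## 3 Main results

### 3.1 Methodology and de-biasing

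Our first benchmark is the exhaustive search estimator
$$
\hat\beta^{\,\mathrm{ex}}\in\operatorname*{argmin}_{\|\beta\|_0\le s}\|\hat\Sigma-\beta\beta^T\|_F^2,
$$
which globally maximizes a criterion with the variance index.

The second benchmark combines three standard steps. It estimates $\Sigma_0$ in operator norm by a search over supports, much as in Cai et al. [2015]. It then performs a Rayleigh–Ritz step, followed by a one-step correction of the kind used by Janková and van de Geer [2018].

> **Algorithm 1. Refitted and de-biased sparse PCA**
>
> **Input:** the sparsity $s$ and the sample covariance matrices $\hat\Sigma^{(1)},\hat\Sigma^{(2)}$ of two halves of the data.
>
> 1. Let $\tilde\Sigma$ minimize $\|\hat\Sigma^{(1)}-\Sigma\|_{(2s)}$ over $\Sigma\in\mathcal S(s,0)$. From its ordered eigenpairs $(\tilde\Lambda_i,\tilde u_i)$ form $\tilde U=(\tilde u_1,\tilde u_2)$ and $\tilde R=\sum_{i\ge3}\tilde u_i\tilde u_i^T/(\tilde\Lambda_1-\tilde\Lambda_i)$.
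> 2. Let $(\check\Lambda,\check v)$ be the leading eigenpair of $\tilde U^T\hat\Sigma^{(2)}\tilde U$, and put $\check\beta=\check\Lambda^{1/2}\tilde U\check v$.
> 3. Put $\check b=\check\beta+\tilde R\hat\Sigma^{(2)}\check\beta$.
>
> **Output:** $\check\beta$ and $\check b$.

### 3.2 Theoretical results

The lower bound involves a radius $r=r_n$, which describes a rough overall accuracy of the estimator.

**Condition 2.** For a fixed $\delta\in(0,1)$, we have $\psi\le r\le1/2$ and one of the following holds:

- **(A)** $p\ge n^3$;
- **(B)** $\iota$ is the variance index and $nr^2\le\min(n,p)^{1-\delta}$.

**Theorem 1.** *Assume Conditions 1 and 2, and let $c=\delta/12000$. For all sufficiently large $n$ the following holds. For every criterion, every estimator $\hat\beta$ and every coordinate $j$, there is a $\Sigma_0\in\mathcal S(s,g)$ under which, with probability at least $1/16$, at least one of these statements fails:*

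- *(a) $\hat\beta$ is a $3r$-local maximizer of the criterion;*
- *(b) $\|\hat\beta-\beta_0\|_2\le r$;*
- *(c) $|\hat\beta_j-\beta^0_j|\le c\psi$.*

Some radius is needed in (a), because any estimator can be rounded to a fine grid $\mathcal D$ and thereby made an isolated local maximizer. Some restriction like Condition 2 is also needed. For fixed $g$ and $p=o(\sqrt n)$, classical PCA has $\ell_2$-error of order $\sqrt{p/n}$ and root-$n$ consistent entries. Case (B) covers any penalty that improves on this $\ell_2$-error by a power of $p$.

**Corollary 1.** *Assume Condition 1, and let $\hat\beta$ be a global maximizer of a criterion.*

*(i) If Condition 2 holds with $r=\psi$, then for large $n$*
$$
\sup_{\Sigma_0\in\mathcal S(s,g)}P\big(\|\hat\beta-\beta_0\|_2>c\psi\big)\ge\frac1{16}.
$$

*(ii) If Condition 2 holds and $P(\|\hat\beta-\beta_0\|_2>r)\to0$ uniformly over $\mathcal S(s,g)$, then for every $j$*
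$$
\liminf_{n\to\infty}\ \sup_{\Sigma_0\in\mathcal S(s,g)}P\big(|\hat\beta_j-\beta^0_j|>c\psi\big)\ge\frac1{16}.
$$
*In that case, any interval $\hat\beta_j\pm\hat\ell$ with data-dependent half-width and uniform asymptotic coverage of $95\%$ satisfies $\liminf_n\sup_{\Sigma_0}P(\hat\ell>c\psi)\ge1/80$.*

The rate $\psi$ cannot be increased.

**Theorem 2.** *Under Condition 1, uniformly over $\mathcal S(s,g)$,*
$$
\|\hat\beta^{\,\mathrm{ex}}-\beta_0\|_2=\mathcal O_P(\psi),\qquad \|\hat\beta^{\,\mathrm{ex}}\|_2^2=u_1^T\hat\Sigma u_1+\mathcal O_P(g\psi^2).
$$

The second statement shows that the eigenvalue behaves differently from the loadings. For fixed $g$ and $s=o(\sqrt n/\log p)$, it gives $\sqrt n(\|\hat\beta^{\,\mathrm{ex}}\|_2^2/\Lambda_1-1)\rightsquigarrow\mathcal N(0,2)$ without any correction.

**Theorem 3.** *Under Condition 1, uniformly over $\mathcal S(s,g)$ and $j$, and with the sign of $\beta_0$ matched to $\check\beta$,*
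$$
\|\check\beta-\beta_0\|_2=\mathcal O_P\Big(\frac1{g\sqrt n}+\kappa^2+\sqrt g\,\kappa\Big),\qquad
\check b_j-\beta^0_j=\mathcal O_P\Big(\frac1{g\sqrt n}+\kappa^2\Big).
$$

**Example 2.** Let $p\ge n$, $s\ge3$ and $s\log p\le\sqrt n$, and consider criteria with the variance index.

For a fixed gap $g\le1/8$, the de-biased loading $\check b_j$ has error $\mathcal O_P(n^{-1/2})$. Every global maximizer that is uniformly consistent at a polynomial rate has worst-case error of order at least $\sqrt{s\log p/n}$ in the same coordinate.

For $g=(s\log p)^{-1/2}$, we have $\|\check\beta-\beta_0\|_2^2=\mathcal O_P(s\log p/n)$. Every global maximizer, exhaustive search included, has worst-case squared error of order at least $(s\log p)^{3/2}/n$.

## 4 Discussion

On $\mathcal S(s,g)$ and under our conditions, a change of penalty can improve the squared-error bound $s\log p/(ng^2)$ to $1/(ng^2)+s\log p/(ng)$, and no further. For estimators with the rough accuracy required in Corollary 1(ii), no fixed penalty can replace de-biasing. The obstruction is not computational, since it applies to exact global optima.

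The results have the following limits.

- Penalties chosen from the data, for example by cross-validation, are not covered. Some restriction of this kind is unavoidable, because every estimator maximizes some data-dependent criterion.
- Criteria over matrices, such as semidefinite relaxations or joint fits of several components, are not covered.
- The covariance matrix of $X^*$ has one eigenvalue below one. We therefore make no claim for the narrower model in which $\Sigma_0-I$ is positive semidefinite.
- Our two benchmarks are not polynomial-time procedures. At a fixed gap, a feasible root-$n$ method is the one of Janková and van de Geer [2018].

## 5 Proofs

### 5.1 Proofs for Section 2

**Proof of Lemma 1.** Let $V_-,V_+,V_*$ be the three maximal values, and suppose that the conclusion fails. Since $F$ is strictly increasing in its second argument,
$$
V_-\ge\mathcal C_{X(\theta_-)}(\beta^+)>\mathcal C_{X(\theta_+)}(\beta^+)=V_+\ge\mathcal C_{X(\theta_+)}(\beta^-).
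$$
Hence the convex function $f(\theta)=\iota(X(\theta)\beta^-)$ satisfies $f(\theta_-)>f(\theta_+)$. It follows that $f(\theta)>f(\theta_-)$ for all $\theta<\theta_-$. Taking $\theta=\beta_2^-/\beta_1^-$ and using (2), we obtain
$$
V_*\ge\mathcal C_{X^*}(\beta^-)>V_- .
$$
On the other hand, (2) and convexity give $\iota(X^*\beta^*)\le\max_\pm\iota(X(\theta_\pm)\beta^*)$. Thus $V_*\le\max(V_-,V_+)=V_-$, a contradiction. ∎

**Proof of Lemma 2.** Regard $a$ as a vector in $\mathbb R^p$ whose first two entries vanish. In each of the three matrices, the part of a row orthogonal to $e_1,e_2,a$ is standard normal and independent of the rest. Hence $\Sigma_0-I$ is supported on $k+2=s$ indices. It remains to study the $3\times3$ covariance matrix $A$ in the basis $(e_1,e_2,a)$, which does not depend on $a$. Note that $\mu^2/g\le\kappa^2\to0$.

For $X^*$, the three coordinates are
$$
\Big(2+\frac{\mu^2}{128}\Big)y-\frac{3\mu}{64}(G+2\xi),\qquad \tau w+\sqrt g\Big(G+2\xi-\frac\mu6y\Big),\qquad G+\mu y .
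$$
The vectors $y,w,G,\xi$ are independent and standard normal. Therefore
$$
4\le A_{11}=4+\mathcal O(\mu^2),\qquad A_{22}=4-3g+\mathcal O(\mu^2),\qquad A_{33}=1+\mu^2,
$$
$$
A_{12}\sim-\tfrac{109}{192}\,\mu\sqrt g,\qquad A_{13}\sim\tfrac{125}{64}\,\mu,\qquad A_{23}\sim\sqrt g .
$$
The eigenvalues of the lower right $2\times2$ block differ from $A_{22}$ and $A_{33}$ by at most $A_{23}^2/(A_{22}-A_{33})\le g/2$. By interlacing, $\Lambda_2\le4-2g$, while $\Lambda_1\ge A_{11}\ge4$. Since $A_{12},A_{13}\to0$, Weyl's inequality gives the remaining constraints of $\mathcal S(s,g)$.

As $\Lambda_1$ is not an eigenvalue of the lower block, the leading eigenvector is proportional to $(1,x_2,x_3)$. The eigenvector equations read
$$
\Lambda_1=A_{11}+x_2A_{12}+x_3A_{13},\qquad x_3=\frac{A_{13}+x_2A_{23}}{\Lambda_1-A_{33}},
$$
$$
x_2\Big(\Lambda_1-A_{22}-\frac{A_{23}^2}{\Lambda_1-A_{33}}\Big)=A_{12}+\frac{A_{13}A_{23}}{\Lambda_1-A_{33}}.\tag{3}
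$$
The bracket in (3) is at least $2g$. This gives, in turn, $x_2=\mathcal O(\mu/\sqrt g)$, $x_3=\mathcal O(\mu)$ and $\Lambda_1=4+\mathcal O(\mu^2)$.

Inserting the last estimate, the bracket is $\sim8g/3$, and the right side of (3) is $\sim\frac{125-109}{192}\mu\sqrt g=\mu\sqrt g/12$. Hence $x_2\sim\mu/(32\sqrt g)=2t$ and $|x_3|\le\mu$. In this basis $\beta_0=(2+\mathcal O(t^2))(1,x_2,x_3)$. Thus $\beta_2^0\sim4t$ and
$$
\|\beta_0-2e_1\|_2\le5t+3\mu\le4\nu\kappa\le\kappa/2 .
$$

For $X^\pm$, the second coordinate is independent of the others and has variance $4-8g\in[3,4-g]$. Also $4\le A_{11}=4+\mathcal O(\mu^2)$, $|A_{13}|\le2\mu$ and $A_{33}=1+\mu^2$. The eigenvalue constraints follow as before, and the eigenvector equations give $x_2=0$ and $|x_3|\le\mu$. ∎

**Proof of Lemma 3.** Since $\|a\|_2=1$, the conditional law of $a$ given $X^+$ has density proportional to $\exp(\mu y^TZa)$ with respect to its prior. Put $\zeta_l=\mu k^{-1/2}y^TZ_l$, where $Z_l$ is the $l$-th column of $Z$. The density factorizes over the blocks, so for $l$ in a block $J$,
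$$
P(a_l\ne0\mid X^+)=\frac{\cosh\zeta_l}{\sum_{l'\in J}\cosh\zeta_{l'}}\le\frac{e^{|\zeta_l|}}N .
$$
With probability tending to one, $\|y\|_2^2\le2n$ and $\max_l|y^TZ^0_l|\le2\|y\|_2\sqrt{\log p}$. In that case, as $\nu<1/12$,
$$
\max_l|\zeta_l|\le(2\sqrt2\,\nu+2\nu^2)\log p\le3\nu\log p,
$$
and all these conditional probabilities are at most $q$.

Let $M=\mathbb E[aa^T\mid X^+]$. This matrix is a function of $Z^Ty$ and has trace one. By the Cauchy–Schwarz inequality, $(x^Ta)^2\le\sum_lx_l^2\,1\{a_l\ne0\}$ for every $x$. Hence $\|M\|\le q$ with probability tending to one.

Given $y$, the matrix $\Pi Z=\Pi Z^0$ is independent of $(a,(Z^0)^Ty)$, and therefore of $M$. Apply Lemma 4(i) conditionally, with $A=M^{1/2}$ and $x=1/20$. Since $q\to0$, the event
$$
\Omega=\big\{\|\Pi ZM^{1/2}\|\le1.05+\sqrt{nq}\big\}
$$
has probability tending to one. Finally, $\Pi G=\Pi Za$, so the conditional second moment in the lemma equals $\|M^{1/2}Z^T\Pi h\|_2^2$. ∎

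### 5.2 Proofs for Section 3.2

#### 5.2.1 The lower bound

**Proof of Theorem 1.** After permuting the coordinates we may take $j=2$. Call a data matrix *successful* if (a), (b) and (c) all hold. Let $\alpha$ be the supremum over $\mathcal S(s,g)$ of the probability of failure. We show that $\alpha>1/16$ for large $n$. All $o(1)$ terms below are uniform over criteria and estimators.

*Step 1: the parametric case.* Suppose that $\kappa\le\phi:=1/(g\sqrt n)$, so that $c\psi\le\phi/2$. Consider $\operatorname{diag}(4,4-g,1,\dots,1)$ and its rotation by the angle $\phi$ in the first two coordinates. Both lie in $\mathcal S(s,g)$. The Kullback–Leibler divergence between the two laws of $X$ is
$$
\frac{ng^2\sin^2\phi}{8(4-g)}\le\frac1{31},
$$
so their total variation distance is below $1/7$. The values of $|\beta_2^0|$ are $0$ and $2\sin\phi$, and $2\sin\phi>\phi$ because $\phi\to0$. Thus (c) cannot hold for both on the same data, and $\alpha\ge3/7$.

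From now on $\kappa>\phi$. Then $c\psi\le\nu\kappa/500\le t/4$. We use the construction of Section 2.3. By Lemma 2 and conditioning on $a$, each of $X^-,X^+,X^*$ is successful with probability at least $1-\alpha$.

*Step 2: Lemma 3 applies.* Put $m=\min(n,p)$ and note that $s\le n\kappa^2\le nr^2$. If $p\ge n^3$, then
$$
nq\le2p^{3\nu-1/3}\to0.\tag{4}
$$
If $p<n^3$, then (B) holds and $p\le m^3$. Consequently
$$
p^{3\nu}\,\frac{nr^2}m\le m^{-\delta/4},\tag{5}
$$
and $q\le2m^{-\delta/4}$. In both cases $q\to0$.

*Step 3: a sign change.* Let $\mathcal H$ be the set of data matrices for which (a) holds and $d(\hat\beta,2e_1)\le3r/2$. This set does not depend on $a$. By Lemma 2, any of our three matrices lies in $\mathcal H$ when it is successful. The estimates at two points of $\mathcal H$ are within $d$-distance $3r$ of each other, so each is a competitor for the other in Definition 1. On $\mathcal H$ we also have $5/4\le|\hat\beta_1|\le11/4$.

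Write $X'$ for $X$ with its first column negated, and define
$$
\mathcal E=\big\{X\in\mathcal H:\ \iota(X\hat\beta(X))\ge\iota(X'\hat\beta(X))\big\}.
$$
If $X$ and $X'$ both lie in $\mathcal H$, then one of them lies in $\mathcal E$. Indeed, suppose that $\mathcal C_X(\hat\beta(X))\ge\mathcal C_{X'}(\hat\beta(X'))$. The right side is at least $\mathcal C_{X'}(\hat\beta(X))$, so strict monotonicity gives $X\in\mathcal E$. The other case is symmetric.

The map $(y,a)\mapsto(-y,-a)$ preserves the joint law and sends $X^+$ to $(X^+)'$. Therefore
$$
P(X^+\in\mathcal E)\ge\tfrac12-\alpha.\tag{6}
$$

*Step 4: the slope at $X^+$.* Work on the event $X^+\in\mathcal E$, and put $\beta^+=\hat\beta(X^+)$ and $v=X^+\beta^+$. Then
$$
\iota(v)\ge\iota(v-4\beta_1^+y).\tag{7}
$$
Almost surely $y\ne0$, so $v$ is not the unique minimizer of $\iota$. Let $h$ be $\beta_1^+$ times the subgradient of $\iota$ at $v$ of least norm. Then $h$ is a non-zero function of $X^+$, and (7) implies $h^Ty\ge0$. We claim that
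$$
P\big(X^+\in\mathcal E,\ h^TD<0\big)\ge0.29\,P(X^+\in\mathcal E)-o(1).\tag{8}
$$

Since $y$ and $G$ are independent, $y^TG/\|y\|_2^2=\mathcal O_P(n^{-1/2})=o_P(\mu)$. Hence, outside an event of probability $o(1)$,
$$
\frac{h^TD}{\sqrt g}=2h^T\xi+h^T\Pi G+h^Ty\Big(\frac{y^TG}{\|y\|_2^2}-\frac\mu6\Big)\le2h^T\xi+h^T\Pi G-\frac\mu{12}h^Ty.\tag{9}
$$
The vector $\xi$ is independent of $(X^+,G)$. We distinguish two cases.

Suppose first that $nq\le1/400$. On $\Omega$, Lemma 3 gives $\mathbb E[\,|h^T\Pi G|\mid X^+]\le1.1\|h\|_2$. The function $x\mapsto\Phi(-x)$ is convex and decreasing on $[0,\infty)$. By Jensen's inequality,
$$
P\big(2h^T\xi<-|h^T\Pi G|\ \big|\ X^+\big)=\mathbb E\Big[\Phi\Big(-\frac{|h^T\Pi G|}{2\|h\|_2}\Big)\,\Big|\,X^+\Big]\ge\Phi(-0.55)>0.29 .
$$
Together with (9) and $h^Ty\ge0$, this proves (8).

Suppose next that $nq>1/400$. By (4), for large $n$ we have $p<n^3$, so $\iota$ is the variance index and (5) holds. Claim (8) is unchanged if $h$ is multiplied by a positive number, so in this case we may take $h=\beta_1^+v$. Expanding (7) gives
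$$
h^Ty\ge2(\beta_1^+)^2\|y\|_2^2\ge3\|y\|_2^2 .
$$
With probability tending to one, $3\|y\|_2^2\ge n$ and, by Lemma 4(i), $\|\Pi(\tau w,Z)\|\le6\sqrt{np/m}$. Both events are determined by $X^+$.

The projection $\Pi$ annihilates the first column of $X^+$, and the last $p-1$ entries of $\beta^+$ have norm at most $3r/2$. Therefore $\|\Pi h\|_2\le25r\sqrt{np/m}$. Since $1.05+\sqrt{nq}\le22\sqrt{nq}$, Lemma 3 and (5) give, on these events and $\Omega$,
$$
\mathbb E\big[(h^T\Pi G)^2\mid X^+\big]\le C\,ns\,p^{3\nu}\,\frac{nr^2}m\le C\,ns\,m^{-\delta/4}=o(\mu^2n^2),
$$
where $C$ is a universal constant. By Chebyshev's inequality, $h^T\Pi G\le\mu h^Ty/12$ outside an event of probability $o(1)$. The event $h^T\xi<0$ has conditional probability $1/2$, so (9) again yields (8).

*Step 5: conclusion.* Suppose that $X^+\in\mathcal E$ and $h^TD<0$. Since $X^-\beta^+=v-2t\beta_1^+D$, the subgradient inequality gives
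$$
\iota(X^-\beta^+)>\iota(X^+\beta^+).\tag{10}
$$
Assume in addition that $X^-$ and $X^*$ are both successful, with estimates $\beta^-$ and $\beta^*$. By (b) and Lemma 2, the moduli of their first entries lie in $[3/2-o(1),\,5/2+o(1)]$. By (c), Lemma 2 and $c\psi\le t/4$,
$$
\Big|\frac{\beta_2^-}{\beta_1^-}\Big|\le\Big(\frac16+o(1)\Big)t,\qquad \Big(\frac32-o(1)\Big)t\le\frac{\beta_2^*}{\beta_1^*}\le\Big(\frac{17}6+o(1)\Big)t .
$$
All three matrices lie in $\mathcal H$. Lemma 1 therefore applies with $\theta_-=t$ and $\theta_+=3t$, and it contradicts (10).

Thus the event in (8) forces a failure at $X^-$ or at $X^*$. Using (6), we obtain
$$
0.29\,\big(\tfrac12-\alpha\big)-o(1)\le2\alpha .
$$
Hence $\alpha\ge0.145/2.29-o(1)$, which exceeds $1/16$ for large $n$. ∎

**Proof of Corollary 1.** A global maximizer always satisfies (a). For (i), the inequality $\|\hat\beta-\beta_0\|_2\le c\psi$ implies both (b) and (c). For (ii), statement (b) fails with probability $o(1)$. Finally, if the interval covers $\beta^0_j$ and $\hat\ell\le c\psi$, then (c) holds. This gives the bound $1/16-1/20=1/80$. ∎

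#### 5.2.2 The upper bounds

Throughout, $U=(u_1,u_2)$ and $\epsilon=\sqrt{s\log p/n}=\sqrt g\,\kappa$.

**Proof of Theorem 2.** Minimizing over the length of $\beta$ shows that $\hat\beta^{\,\mathrm{ex}}=\hat\Lambda^{1/2}\hat u$. Here $\hat u$ maximizes $x^T\hat\Sigma x$ over $s$-sparse unit vectors, and $\hat\Lambda$ is the maximum. Put $\omega=\|W\|_{(2s)}$ and $\omega_0=\|U^TWU\|\le\omega$. By Lemma 4, $\omega=\mathcal O_P(\epsilon)$ and $\omega_0=\mathcal O_P(n^{-1/2})$.

Write $\hat u=x+z$, where $x=c_1u_1+c_2u_2$, $c_1\ge0$ and $U^Tz=0$. The vectors $\hat u,x,z$ are supported on a common set of size at most $2s$. Moreover,
$$
\|x-u_1\|_2^2\le\|\hat u-u_1\|_2^2\le2(c_2^2+\|z\|_2^2).
$$
It follows that
$$
\hat u^TW\hat u-u_1^TWu_1=z^TW(\hat u+x)+(x-u_1)^TW(x+u_1)\le3\omega_0|c_2|+5\omega\|z\|_2 .
$$
Let $Q=gc_2^2+\|z\|_2^2$ and $K=9\omega_0^2/g+25\omega^2=\mathcal O_P(g\psi^2)$. By the Cauchy–Schwarz inequality, the right side above is at most $\sqrt{KQ}$. Since $\Lambda_1-\hat u^T\Sigma_0\hat u\ge Q$, we obtain
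$$
0\le\hat\Lambda-u_1^T\hat\Sigma u_1\le\sqrt{KQ}-Q\le K/4 .
$$
This proves the second claim and shows that $Q\le K$. Hence $\|\hat u-u_1\|_2^2\le2K/g=\mathcal O_P(\psi^2)$. Together with $|\hat\Lambda-\Lambda_1|\le\omega_0+K$, this gives the first claim. ∎

**Proof of Theorem 3.** We use the sine theorem of Davis and Kahan [1970] in the following form. Let $V$ consist of orthonormal eigenvectors of a symmetric matrix $A$ with eigenvalues at least $x+\Delta$. Let $Q$ project onto eigenvectors of a symmetric matrix $A'$ with eigenvalues at most $x$. Then $\|QV\|\le\|A-A'\|/\Delta$.

The matrix $\tilde\Sigma-\Sigma_0$ is supported on at most $2s$ indices. By the definition of $\tilde\Sigma$ and Lemma 4(ii),
$$
\|\tilde\Sigma-\Sigma_0\|\le2\|\hat\Sigma^{(1)}-\Sigma_0\|_{(2s)}=\mathcal O_P(\epsilon).
$$
Put $\tilde P=\tilde U\tilde U^T$ and $\tilde Q=I-\tilde P$. The sine theorem with $\Delta=1$ gives $\|(I-UU^T)\tilde U\|=\|\tilde QU\|=\mathcal O_P(\epsilon)$.

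Since $(\tilde U^TU)^T(\tilde U^TU)=I-U^T\tilde QU$, the polar decomposition yields an orthogonal $2\times2$ matrix $O$ with $\tilde U^TU=O+\mathcal O_P(\epsilon^2)$. Let $\gamma=n^{-1/2}+\epsilon^2$, so that $\gamma/g=1/(g\sqrt n)+\kappa^2\to0$. The two halves of the sample are independent, so Lemma 4(iii) gives
$$
\tilde U^T\hat\Sigma^{(2)}\tilde U=O\operatorname{diag}(\Lambda_1,\Lambda_2)\,O^T+\mathcal O_P(\gamma).
$$
By Weyl's inequality and the sine theorem, $\check\Lambda=\Lambda_1+\mathcal O_P(\gamma)$ and, up to sign, $\check v=\tilde U^Tu_1+\mathcal O_P(\gamma/g)$. Hence
$$
\|\check\beta-\tilde P\beta_0\|_2=\mathcal O_P(\gamma/g).
$$
As $\|\tilde Q\beta_0\|_2=\mathcal O_P(\epsilon)$, the first claim follows.

Next, $\|\tilde R\|\le1$, $\tilde R=\tilde R\tilde Q$ and $\tilde R(\tilde\Lambda_1I-\tilde\Sigma)=\tilde Q$. Using $\Sigma_0\beta_0=\Lambda_1\beta_0$, we get
$$
\tilde R\Sigma_0\tilde P\beta_0=\tilde R(\Lambda_1I-\Sigma_0)\tilde Q\beta_0=\tilde Q\beta_0+\mathcal O_P(\epsilon^2),
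$$
with the remainder measured in $\ell_2$-norm. Consequently
$$
\check b-\beta_0=(I+\tilde R\Sigma_0)(\check\beta-\tilde P\beta_0)+\tilde R(\hat\Sigma^{(2)}-\Sigma_0)\check\beta+\mathcal O_P(\epsilon^2).
$$
The first term has norm $\mathcal O_P(\gamma/g)$. The modulus of the $j$-th entry of the second is at most $\check\Lambda^{1/2}\|e_j^T\tilde R(\hat\Sigma^{(2)}-\Sigma_0)\tilde U\|_2$. This is $\mathcal O_P(n^{-1/2})$ by Lemma 4(iii), applied conditionally on the first half. ∎

### 5.3 Probabilistic bounds

**Lemma 4.**

*(i) Let $\Gamma$ be a matrix with $n$ rows and independent standard normal entries, and let $A\neq0$ be a fixed matrix. For $x>0$,*
$$
P\big(\|\Gamma A\|>\|A\|_F+\sqrt n\|A\|+x\big)\le\exp\big(-x^2/(2\|A\|^2)\big).
$$

*(ii) If $\Lambda_1\le5$, $p\to\infty$ and $s\log p\le n$, then $\|W\|_{(2s)}=\mathcal O_P(\sqrt{s\log p/n})$.*

*(iii) If $\Lambda_1\le5$, then $\mathbb E(x^TWx')^2\le50/n$ for all fixed unit vectors $x,x'$.*

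**Proof.** The Chevet–Gordon inequality gives $\mathbb E\|\Gamma A\|\le\|A\|_F+\sqrt n\|A\|$; see Halko et al. [2011, Proposition 10.1]. The map $\Gamma\mapsto\|\Gamma A\|$ is $\|A\|$-Lipschitz, so Gaussian concentration yields (i).

For a fixed set $T$, Theorem 4.6.1 of Vershynin [2018] gives, with probability at least $1-2e^{-x}$,
$$
\|W_{TT}\|\le C\Lambda_1\Big(\sqrt{\frac{|T|+x}n}+\frac{|T|+x}n\Big).
$$
Take $x=3s\log p$ and a union bound over the at most $p^{2s}$ sets of size $\min(2s,p)$. This proves (ii).

Part (iii) follows from the Gaussian identity $n\,\mathbb E(x^TWx')^2=(x^T\Sigma_0x)(x'^T\Sigma_0x')+(x^T\Sigma_0x')^2$. ∎

## References

Agterberg, J. and Sulam, J. (2022). Entrywise recovery guarantees for sparse PCA via sparsistent algorithms. *arXiv:2202.04061*.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. *arXiv:1804.01230*.

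Belloni, A., Chernozhukov, V., and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Review of Economic Studies*, 81:608–650.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics*, 45:615–646.

Cai, T. T., Ma, Z., and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields*, 161:781–815.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 50:170–196.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46.

Gu, Q., Wang, Z., and Liu, H. (2014). Sparse PCA with oracle property. *Advances in Neural Information Processing Systems*, 27.

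Halko, N., Martinsson, P.-G., and Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53:217–288.

Janková, J. and van de Geer, S. (2018). De-biased sparse PCA: Inference and testing for eigenstructure of large covariance matrices. *arXiv:1801.10567*.

Jolliffe, I. T., Trendafilov, N. T., and Uddin, M. (2003). A modified principal component technique based on the Lasso. *Journal of Computational and Graphical Statistics*, 12:531–547.

Journée, M., Nesterov, Y., Richtárik, P., and Sepulchre, R. (2010). Generalized power method for sparse principal component analysis. *Journal of Machine Learning Research*, 11:517–553.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics*, 142:201–211.

Li, G., Cai, C., Poor, H. V., and Chen, Y. (2021). Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps. *arXiv:2104.03298*.

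Ma, Z. (2013). Sparse principal component analysis and iterative thresholding. *Annals of Statistics*, 41:772–801.

Milgrom, P. and Shannon, C. (1994). Monotone comparative statics. *Econometrica*, 62:157–180.

Ren, Z., Sun, T., Zhang, C.-H., and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics*, 43:991–1026.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vu, V. Q. and Lei, J. (2012). Minimax rates of estimation for sparse PCA in high dimensions. *arXiv:1202.0786*.

Wahl, M. (2019). On the perturbation series for eigenvalues and eigenprojections. *arXiv:1910.08460*.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 11:752–799.
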